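\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{Vertex Certificates up to the Braking Limit for High Relative Degree Constraints on Black-Box Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High Relative Degree POLICEd RL certifies an affine constraint of relative degree $r$ on a black-box system by testing the vertices of a buffer, on which the $r$-th output derivative is within a known $\varepsilon$ of affine. Its guarantee lasts only while the output and its derivatives respect lower bounds that nothing enforces, and for $r\geq3$ it always expires in finite time. We prove a certificate that contains this result and, with further vertex tests, removes the hypothesis on the lower bounds. Safety then lasts as long as the other $n-r$ state coordinates stay in their prescribed polytope, hence forever when $n=r$. With a number of vertices linear in $r$, the certificate covers every state of a given bounded set from which constant braking at the certified rate keeps strictly clear of the constraint. On perturbed integrator chains, finitely many evaluations cannot certify any open set beyond this limit. For these chains, with $\varepsilon>0$, we also determine the cost of confining the state to a single region on which the policy is affine. To come within $\delta$ of the limit, the least depth of that region is $\Theta(\delta^{-r})$. With two affine regions, the depth does not depend on $\delta$.
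\end{abstract}

\section{Introduction}

A policy trained by reinforcement learning (RL) is hard to trust near a safety boundary when the plant is available only as a simulator. The difficulty grows with the relative degree $r$ of the constraint. The input acts only on the $r$-th derivative of the constrained output, so braking has to start well in advance.

When a model is known, the usual tools are exponential and high-order control barrier functions (CBFs) \cite{ECBF,HOCBF}. To respect input bounds, Breeden and Panagou \cite{ZCBF} build a barrier from the polynomial obtained by braking at a constant rate. For known linear systems, Stoorvogel et al.\ \cite{recoverable} stabilize semiglobally on the largest achievable region by nonlinear feedback, and Mestres et al.\ \cite{Mestres} characterize the linear gains that satisfy high-order CBF inequalities. Without a model, Lanza et al.\ \cite{Lanza} obtain CBFs of any relative degree from funnel control, for control-affine systems and without a prescribed input bound.

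The work closest to ours is that of Bouvier, Nagpal and Mehr \cite{source}, which extends their POLICEd RL method \cite{POLICEdRL} to $r\geq2$. They use the POLICE algorithm \cite{POLICE} to make a neural policy affine on a polytopic buffer. One inequality per vertex then prevents trajectories from crossing the upper boundary of the buffer, provided that they never cross its lower boundary. This result has three limitations. For $r\geq3$, every trajectory it covers leaves the buffer in finite time (Remark~\ref{rmk: source}), after which nothing is guaranteed. Again for $r\geq3$, the buffer contains no state that approaches the constraint at constant speed. Finally, the number of vertices grows exponentially with $r$.

Our approach is to separate the set that is tested from the set that is certified. We test two simple polytopes: a buffer, where the policy brakes, and a floor, where it pushes the state back. The certified set is in general curved, and is described by a single worst-case trajectory. We use the coordinates of \cite{ECBF,HOCBF}, the braking polynomial of \cite{ZCBF}, the vertex estimate of \cite{POLICEdRL,source}, and slow rates in the spirit of low-gain feedback \cite{lowgain}. Like \cite{source}, we assume a valid bound $\varepsilon$ on the nonlinearity over the tested polytopes. We make three contributions.

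\begin{enumerate}
\item We generalize \cite[Theorem~1]{source} and replace its hypothesis on the lower boundary by vertex tests (Theorem~\ref{thm: main}). We keep its hypothesis on the $n-r$ coordinates that are not output derivatives, which is void when $n=r$.
\item We certify the whole interior of the viability kernel for the certified braking rate, within any given box, from a number of vertices linear in $r$ (Theorem~\ref{thm: two}). On perturbed integrator chains, no finite test certifies an open set reaching beyond this kernel (Theorem~\ref{thm: lower}(i)).
\item For such chains, we show that a single affine region of depth $O(\delta^{-r})$ confines all states of the box that have clearance $\delta$ (Theorem~\ref{thm: one}). When $\varepsilon>0$, this order is optimal (Theorem~\ref{thm: lower}(ii)).
\end{enumerate}

Section~\ref{sec: framework} sets up the problem, and Section~\ref{sec: certificate} proves the certificate. Section~\ref{sec: maximal} studies how much it can certify, and Section~\ref{sec: example} works out an example. The Appendix treats dynamics with one unstable mode.

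\textit{Notation:} We write $D=d/dt$ and $[\![i,j]\!]=\{i,\dots,j\}$. Inequalities between vectors, strict or not, hold componentwise. Polytopes are compact and convex, and $\mathcal V(\mathcal Z)$ is the vertex set of a polytope $\mathcal Z$.

\section{Framework}\label{sec: framework}

The system is $\dot x=f(x,u)$, with $x\in\mathcal X\subseteq\mathbb R^n$ and $u\in\mathcal U$. The map $f$ can be evaluated but is otherwise unknown. The output $y:=Cx-y_{max}$ has relative degree $r\geq2$, and the constraint is $y\leq0$. As in \cite{source}, we work in derivative coordinates.

\begin{assumption}
There is a known invertible map $s=T(x)=(\xi,\zeta)\in\mathbb R^r\times\mathbb R^{n-r}$ with $\xi=(y,\dot y,\dots,y^{(r-1)})$. The dynamics in these coordinates and the policy $u=\mu(s)\in\mathcal U$ are continuous. All polytopes of states used below lie in $T(\mathcal X)$.
\end{assumption}

Thus $y^{(r)}=F(s,u)$ for a black-box function $F$, and we put $g(s):=F(s,\mu(s))$. A trajectory is any $C^1$ solution of the closed loop. We fix a polytope $\mathcal P\subset\mathbb R^{n-r}$ for $\zeta$, which is a single point if $n=r$.

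\begin{definition}
A number $\varepsilon\geq0$ is an \emph{approximation measure} on a polytope $\mathcal Z$ if $|g-\ell|\leq\varepsilon$ on $\mathcal Z$ for some affine function $\ell$.
\end{definition}

When $\mu$ is affine on $\mathcal Z$, an approximation measure in the sense of \cite{source} has this property. A ReLU network can be made affine on one polytope by \cite{POLICE}, and on several disjoint ones by \cite{mPOLICE}.

In this notation, the buffer of \cite{source} is defined by $\zeta\in\mathcal P$, lower bounds $\xi\geq\underline b$, and upper bounds
\begin{equation}\label{eq: old}
\xi_1\leq0,\qquad \xi_{k+1}\leq-\beta\xi_k,\quad k\in[\![1,r-1]\!],
\end{equation}
where $\beta>0$. Theorem~1 of \cite{source} assumes $g(v)\leq-2\varepsilon-\beta v_r$ at every vertex $v$. It concludes that if \eqref{eq: old} holds strictly at time $0$, then it holds strictly for as long as $\xi\geq\underline b$ and $\zeta\in\mathcal P$.

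To measure how much a certificate covers, we use the peak of the braking polynomial of \cite{ZCBF}. For $a>0$, let
\begin{equation}\label{eq: V}
V_a(\xi):=\max_{t\geq0}\Big(\sum_{k=0}^{r-1}\xi_{k+1}\frac{t^k}{k!}-a\frac{t^r}{r!}\Big).
\end{equation}
This function is finite and convex, hence continuous. By Taylor's formula, any output with $y^{(r)}\geq-a$ lies above the polynomial in \eqref{eq: V}. So $\{V_a\leq0\}$ is the \emph{viability kernel} for braking rate $a$: it is the set of states from which some such output satisfies the constraint forever. We call $-V_a(\xi)$ the \emph{clearance} of $\xi$.

\begin{problem}\label{prob}
From $\varepsilon$ and finitely many evaluations of $g$, certify $y\leq0$ for as many initial states as possible, with no hypothesis on $\xi(t)$ for $t>0$.
\end{problem}

\section{Constraint Certification}\label{sec: certificate}

We first build the polytopes to be tested, and then state the vertex conditions that the policy has to meet.

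\subsection{Buffer Design}

Choose rates $\kappa_1,\dots,\kappa_{r-1}\geq0$ and define
\begin{equation}\label{eq: cascade}
\psi_0:=y,\qquad\psi_k:=(D+\kappa_k)\psi_{k-1},\qquad\sigma:=\psi_{r-1}.
\end{equation}
The vector $\psi=(\psi_0,\dots,\psi_{r-1})$ is an invertible linear function of $\xi$. Choose also $a\in\mathbb R$ and an operator $p(D):=\prod_{k=1}^r(D+\lambda_k)$, where the $\lambda_k$ are real and
\begin{equation}\label{eq: rates}
\lambda_k\leq\kappa_k\quad\text{for all }k\in[\![1,r-1]\!].
\end{equation}
Two known linear forms $c$ and $d$ are then defined by
\[
\dot\sigma=y^{(r)}+c(\xi),\qquad p(D)y=y^{(r)}+d(\xi).
\]
We also regard them as functions of $s$.

A \emph{roof} is a finite system $W\psi\leq\omega$ that includes the inequality $\psi_0\leq0$, and in which $W$ has nonnegative entries. A \emph{buffer} is a polytope of the form
\begin{equation}\label{eq: buffer}
\mathcal B=\{s: W\psi\leq\omega,\ \xi\in\mathcal L,\ \zeta\in\mathcal P\},
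\end{equation}
where $\mathcal L$ is any polyhedron.

To enforce lower bounds, we place them on $\psi$. Take $L_0,\dots,L_{r-1}>0$ with $L_k\leq\kappa_kL_{k-1}$, such that the \emph{enclosure}
\begin{equation}\label{eq: H}
\mathcal H:=\{\xi: W\psi\leq\omega,\ \psi_k\geq-L_k\text{ for all }k\}
\end{equation}
is bounded. We call $L_0$ its \emph{depth}. For a level $R\in(0,L_{r-1})$, define the buffer, the \emph{gate} and the \emph{floor} of $\mathcal H$ by
\begin{equation}\label{eq: BGF}
\begin{aligned}
\mathcal B&:=\{\xi\in\mathcal H:\sigma\geq-R\}\times\mathcal P,\\
\mathcal G&:=\{\xi\in\mathcal H:\sigma=-R\}\times\mathcal P,\\
\mathcal F&:=\{\xi\in\mathcal H:\sigma=-L_{r-1}\}\times\mathcal P.
\end{aligned}
\end{equation}
This $\mathcal B$ has the form \eqref{eq: buffer}. The gate is one of its faces, so $\mathcal V(\mathcal G)\subseteq\mathcal V(\mathcal B)$. No test is made between the gate and the floor.

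\subsection{Controller Design}

We will ask the policy to enforce $p(D)y\leq-a$ in the buffer, to cross the gate only downwards, and to push upwards on the floor. The worst such policy brakes as little as possible and then lingers at the gate.

To describe this behavior, fix $\xi(0)$. Let $z$ solve $p(D)z=-a$ with $(z,\dots,z^{(r-1)})(0)=\xi(0)$, and let $\psi^z$ and $\sigma^z$ be the quantities \eqref{eq: cascade} computed from $z$. Put $\tau:=\inf\{t\geq0:\sigma^z(t)\leq-R\}\in[0,\infty]$ and
\[
\bar\sigma(t):=\begin{cases}\sigma^z(t)&\text{if }t<\tau,\\-R&\text{if }t\geq\tau.\end{cases}
\]
The \emph{envelope} $\bar\psi$ is given by $\bar\psi_{r-1}:=\bar\sigma$ and, for $k\in[\![1,r-1]\!]$,
\begin{equation}\label{eq: envelope}
(D+\kappa_k)\bar\psi_{k-1}=\bar\psi_k,\qquad\bar\psi_{k-1}(0)=\psi_{k-1}(0).
\end{equation}
The \emph{certified set} $\mathcal C$ consists of all $\xi(0)$ such that
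\begin{equation}\label{eq: C}
\psi_k(0)>-L_k\ \text{for all }k,\quad W\bar\psi(t)<\omega\ \text{for all }t\geq0.
\end{equation}
It does not depend on the black box. Since $\psi(0)\leq\bar\psi(0)$, its points satisfy every inequality in \eqref{eq: H} strictly.

\begin{theorem}\label{thm: main}
Let \eqref{eq: rates} hold, let $\varepsilon$ be an approximation measure on a buffer $\mathcal B$, and assume
\begin{equation}\label{eq: D}
g(v)+d(v)\leq-a-2\varepsilon\quad\text{for all }v\in\mathcal V(\mathcal B).
\end{equation}
Consider a trajectory with $\zeta(t)\in\mathcal P$ on $[0,t_1]$.

(i) If $W\psi^z(t)<\omega$ for all $t\geq0$, and $\xi(t)\in\mathcal L$ on $[0,t_1]$, then $W\psi(t)<\omega$ on $[0,t_1]$.

(ii) Let $\mathcal B,\mathcal G,\mathcal F$ be given by \eqref{eq: BGF}. Assume that $\varepsilon$ is also an approximation measure on $\mathcal F$, and that
\begin{align}
g(v)+c(v)&<-2\varepsilon&&\text{for all }v\in\mathcal V(\mathcal G),\label{eq: G}\\
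g(v)+c(v)&>2\varepsilon&&\text{for all }v\in\mathcal V(\mathcal F).\label{eq: F}
\end{align}
If $\xi(0)\in\mathcal C$, then $\xi(t)$ satisfies every inequality in \eqref{eq: H} strictly on $[0,t_1]$. In particular, $-L_0<y(t)<0$ there.
\end{theorem}

Part (ii) makes no hypothesis on $\xi(t)$ after time $0$, as Problem~\ref{prob} requires. If $n=r$, trajectories from $\mathcal C$ stay in the interior of the compact set $\mathcal H$, so they exist and are safe for all time.

\begin{proof}
We use three lemmas, proved in Section~\ref{subsec: lemmata}. Lemma~\ref{lemma: vertex} extends the vertex conditions to the polytopes, and Lemmas~\ref{lemma: comparison} and~\ref{lemma: envelope} bound $\psi$ from above. We also use the following consequence of variation of constants. For any real $\kappa$, if $(D+\kappa)\varphi\geq0$ on $[t',t]$, then
\begin{equation}\label{eq: gronwall}
\varphi(t)\geq e^{-\kappa(t-t')}\varphi(t').
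\end{equation}

(i) Suppose that a roof inequality first becomes an equality at a time $t_e\in(0,t_1]$. Then $s\in\mathcal B$ on $[0,t_e]$. Lemma~\ref{lemma: comparison} gives $W\psi(t_e)\leq W\psi^z(t_e)<\omega$, a contradiction.

(ii) Suppose that an inequality in \eqref{eq: H} first becomes an equality at $t_e\in(0,t_1]$. Then $\xi\in\mathcal H$ on $[0,t_e]$. By Lemma~\ref{lemma: envelope}, $W\psi(t_e)\leq W\bar\psi(t_e)<\omega$, so it is not a roof inequality. For $k\in[\![1,r-1]\!]$ we have, on $[0,t_e]$,
\[
(D+\kappa_k)(\psi_{k-1}+L_{k-1})\geq\psi_k+L_k\geq0.
\]
Hence $\psi_{k-1}(t_e)>-L_{k-1}$ by \eqref{eq: gronwall}. The only case left is $\sigma(t_e)=-L_{r-1}$. Then $s(t_e)\in\mathcal F$, and $\dot\sigma(t_e)\leq0$ because $\sigma>-L_{r-1}$ before $t_e$. This contradicts Lemma~\ref{lemma: vertex}.
\end{proof}

\begin{remark}\label{rmk: source}
Theorem~1 of \cite{source} is part (i) with $\kappa_1=\lambda_1=\beta$, all other rates zero, $a=0$, roof $\psi\leq0$, and $\mathcal L=\{\xi\geq\underline b\}$. Indeed, this roof is \eqref{eq: old}, and $d(\xi)=\beta\xi_r$. Moreover $\sigma^z$ is constant, so $\psi(0)<0$ implies $\psi^z<0$ by \eqref{eq: gronwall}.

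For $r\geq3$, Lemma~\ref{lemma: comparison} then gives $\dot\psi_{r-2}=\sigma\leq\sigma(0)<0$ for as long as the trajectory stays in the buffer. The buffer is compact, so the trajectory leaves it in finite time. The hypotheses of \cite[Theorem~1]{source} therefore never hold on an infinite horizon when $r\geq3$.
\end{remark}

The policy that passes the test can also serve as a fallback, as in the Simplex architecture \cite{Sha}. This leaves a learner free to act, and to explore, inside $\mathcal C$.

\begin{corollary}\label{cor: free}
Let $\mathcal Z\subseteq\mathcal C$ be closed in $\mathbb R^r$. Theorem~\ref{thm: main}(ii) remains true for any solution that uses arbitrary inputs while $\xi\in\mathcal Z$ and follows $\mu$ otherwise.
\end{corollary}

\begin{proof}
If $\xi(t)\in\mathcal Z$, the conclusion holds at $t$ because $\mathcal Z\subseteq\mathcal C$. Otherwise, let $t'$ be the last earlier time at which $\xi\in\mathcal Z$, or $0$ if there is none. On $[t',t]$ the solution is a closed-loop trajectory starting in $\mathcal C$, and Theorem~\ref{thm: main}(ii) applies to it.
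\end{proof}

\begin{remark}
The hypothesis on $\zeta$ can sometimes be checked by a classical facet test \cite{Blanchini}. For each facet $\mathcal P'$ of a full-dimensional $\mathcal P$, with outer normal $\nu$, suppose that $\nu^\top\dot\zeta$ is within $\varepsilon'$ of affine on $\mathcal H\times\mathcal P'$ and is below $-2\varepsilon'$ at its vertices. By \eqref{eq: vertex} below, it is negative on that whole set. In Theorem~\ref{thm: main}(ii), if $\zeta$ starts in the interior of $\mathcal P$, it then has no first time of contact with the boundary.
\end{remark}

\subsection{Supporting Lemmata}\label{subsec: lemmata}

The first lemma is the convexity argument of \cite{POLICEdRL,source}.

\begin{lemma}\label{lemma: vertex}
In Theorem~\ref{thm: main}, condition \eqref{eq: D} gives $p(D)y\leq-a$ whenever $s\in\mathcal B$. Conditions \eqref{eq: G} and \eqref{eq: F} give $\dot\sigma<0$ on $\mathcal G$ and $\dot\sigma>0$ on $\mathcal F$.
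\end{lemma}

\begin{proof}
If $|h-\ell|\leq\varepsilon$ on a polytope $\mathcal Z$ and $\ell$ is affine, then for all $s\in\mathcal Z$,
\begin{equation}\label{eq: vertex}
h(s)\leq\max_{v\in\mathcal V(\mathcal Z)}\ell(v)+\varepsilon\leq\max_{v\in\mathcal V(\mathcal Z)}h(v)+2\varepsilon.
\end{equation}
Apply this to $g+d$ on $\mathcal B$, to $g+c$ on $\mathcal G$, and to $-(g+c)$ on $\mathcal F$.
\end{proof}

The next lemma allows the rates of the braking law to differ from those of the enclosure. This is what will let us combine constant braking, where $\lambda_k=0$, with a bounded enclosure, which needs $\kappa_k>0$.

\begin{lemma}\label{lemma: comparison}
In Theorem~\ref{thm: main}, if $s\in\mathcal B$ on $[0,t]$, then $\psi\leq\psi^z$ on $[0,t]$.
\end{lemma}

\begin{proof}
For $J\subseteq[\![1,r]\!]$, let $\varphi_J:=\prod_{j\in J}(D+\lambda_j)(z-y)$. Lemma~\ref{lemma: vertex} gives $\varphi_{[\![1,r]\!]}\geq0$ on $[0,t]$. If $j\notin J$, then $\varphi_J(0)=0$ and $(D+\lambda_j)\varphi_J=\varphi_{J\cup\{j\}}$. By \eqref{eq: gronwall} and downward induction on $|J|$, every $\varphi_J$ is nonnegative. Writing $D+\kappa_j=(D+\lambda_j)+(\kappa_j-\lambda_j)$ and expanding, we obtain for $k\leq r-1$
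\[
\psi_k^z-\psi_k=\sum_{J\subseteq[\![1,k]\!]}\varphi_J\prod_{j\in[\![1,k]\!]\setminus J}(\kappa_j-\lambda_j).
\]
This is nonnegative by \eqref{eq: rates}.
\end{proof}

\begin{lemma}\label{lemma: envelope}
In Theorem~\ref{thm: main}(ii), if $s\in\mathcal H\times\mathcal P$ on $[0,t_e]$, then $\psi\leq\bar\psi$ on $[0,t_e]$.
\end{lemma}

\begin{proof}
Fix $t\leq t_e$. If $\sigma(t)\leq-R$, then $\sigma(t)\leq\bar\sigma(t)$ because $\bar\sigma\geq-R$.

If $\sigma(t)>-R$, then $\sigma>-R$ on all of $[0,t]$. Otherwise, at the last time before $t$ with $\sigma=-R$, we would have $s\in\mathcal G$ and $\dot\sigma\geq0$, against Lemma~\ref{lemma: vertex}. Thus $s\in\mathcal B$ on $[0,t]$, and Lemma~\ref{lemma: comparison} gives $\sigma^z\geq\sigma>-R$ there. Hence $t<\tau$ and $\bar\sigma(t)=\sigma^z(t)\geq\sigma(t)$.

So $\sigma\leq\bar\sigma$ on $[0,t_e]$. The other components follow by downward induction from \eqref{eq: cascade}, \eqref{eq: envelope} and \eqref{eq: gronwall}.
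\end{proof}

\section{Maximal Certified Sets}\label{sec: maximal}

In this section we fix $a,b,\rho>0$ and write
\[
\mathcal Q:=[-\rho,\rho]^r,\qquad\mathcal Z_\delta:=\{\xi\in\mathcal Q:V_a(\xi)\leq-\delta\}.
\]

\subsection{Two Affine Regions}

\begin{theorem}\label{thm: two}
There are rates, an enclosure and a level $R$, depending only on $r,a,b,\rho$, with the following properties.
\begin{enumerate}
\item $\mathcal B$ and $\mathcal F$ have $6(r-1)|\mathcal V(\mathcal P)|$ vertices in total.
\item $\mathcal C$ contains every $\xi\in\mathcal Q$ with $V_a(\xi)<0$.
\item Any system and policy with approximation measure $\varepsilon$ on each of $\mathcal B$ and $\mathcal F$ satisfy \eqref{eq: D}--\eqref{eq: F}, provided that
\begin{equation}\label{eq: simple}
\begin{aligned}
g(v)&\leq-a-2\varepsilon&&\text{for all }v\in\mathcal V(\mathcal B),\\
g(v)&\geq b+2\varepsilon&&\text{for all }v\in\mathcal V(\mathcal F).
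\end{aligned}
\end{equation}
\end{enumerate}
\end{theorem}

Thus one fixed finite test certifies the whole interior of the viability kernel within $\mathcal Q$, and the margin $b$ may be arbitrarily small. By Corollary~\ref{cor: free}, the learner may be left unconstrained on any $\mathcal Z_\delta$ with $\delta>0$. In the vertex count of \cite[Lemma~5]{source}, the factor corresponding to $6(r-1)$ is the Fibonacci number of index $r+2$, which is larger for $r\geq8$.

We now give the construction. Take all $\lambda_k=0$. For $\xi(0)\in\mathcal Q$ and a braking rate $a'\in[a/2,a]$, the solution of $z^{(r)}=-a'$ satisfies, for $k<r$ and $t\geq0$,
\[
z^{(k)}(t)\leq\rho\sum_{j<r-k}\frac{t^j}{j!}-\frac a2\,\frac{t^{r-k}}{(r-k)!}.
\]
Hence there are $t_*,N>0$, depending only on $r,a,\rho$, such that for all these $z$ and all $k<r$,
\begin{equation}\label{eq: tstar}
z^{(k)}<0\text{ on }[t_*,\infty),\qquad|z^{(k)}|\leq N\text{ on }[0,t_*].
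\end{equation}
Set $R:=2^rN$. Given a parameter $M\geq rR$, take all $\kappa_k$ equal to $\kappa$, where
\begin{equation}\label{eq: design}
\kappa:=\min\Big\{1,\frac{\min(a,b)}{r2^{r+2}M}\Big\},\qquad L_k:=M\kappa^{k+1-r}.
\end{equation}
The roof is
\begin{equation}\label{eq: roof}
\psi_0\leq0,\qquad\sum_{k=1}^{r-2}\frac{\psi_k}{L_k}\leq1,\qquad\sigma\leq R,
\end{equation}
with the middle inequality omitted when $r=2$.

\begin{lemma}\label{lemma: design}
For this design, $|c|\leq\min(a,b)/4$ on $\mathcal H$. Moreover, let $z$ and $\mathcal C$ be defined with a braking rate $a'\in[a/2,a]$. If $\xi(0)\in\mathcal Q$ and $z<0$ on $[0,t_*]$, then $\xi(0)\in\mathcal C$.
\end{lemma}

\begin{proof}
Substituting $D=(D+\kappa)-\kappa$ in $D(D+\kappa)^{r-1}-D^r$ gives
\begin{equation}\label{eq: c}
c=-\kappa\sigma-\sum_{k=0}^{r-1}\binom rk(-\kappa)^{r-k}\psi_k.
\end{equation}
On $\mathcal H$ we have $|\psi_k|\leq rL_k$ by \eqref{eq: H} and \eqref{eq: roof}. Since $\kappa^{r-k}L_k=\kappa M$, it follows that $|c|\leq r2^r\kappa M\leq\min(a,b)/4$.

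As $\kappa\leq1$, \eqref{eq: tstar} gives $|\psi_k^z|\leq2^kN<R$ on $[0,t_*]$, and we have $L_k\geq M\geq rR$. Hence $\psi_k(0)>-L_k$ and $\tau>t_*$. On $[0,t_*]$ the envelope therefore equals $\psi^z$, and it satisfies \eqref{eq: roof} strictly.

For $t\geq t_*$, \eqref{eq: tstar} gives $\psi^z(t)<0$. So $\bar\psi(t_*)<0$, and $\bar\sigma<0$ on $[t_*,\infty)$. By \eqref{eq: envelope} and \eqref{eq: gronwall}, $\bar\psi<0$ on $[t_*,\infty)$, so \eqref{eq: roof} is strict there too. This proves \eqref{eq: C}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: two}]
Take $M=rR$ and $a'=a$. In the coordinates $\psi$, the enclosure is $[-L_0,0]\times\Delta\times[-M,R]$, where $\Delta$ is a simplex with $r-1$ vertices. So $\mathcal B$ has $4(r-1)|\mathcal V(\mathcal P)|$ vertices, and $\mathcal F$ has half as many. Property 2 is the second claim of Lemma~\ref{lemma: design}. Since $d=0$, the first line of \eqref{eq: simple} is \eqref{eq: D}. Conditions \eqref{eq: G} and \eqref{eq: F} follow from \eqref{eq: simple} and the bound on $|c|$.
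\end{proof}

\subsection{One Affine Region}

The architecture of \cite{source} has a single affine region. It comes arbitrarily close to the same limit on integrator chains with a bounded nonlinearity, which need not be affine in the input.

\begin{assumption}\label{assum: chain}
The set $\mathcal U$ contains a segment $u^\theta=(1-\theta)u^0+\theta u^1$, $\theta\in[0,1]$. For all $s$ with $y\leq0$ and $\zeta\in\mathcal P$, the value $F(s,u^\theta)$ is defined, lies within $\varepsilon$ of a fixed affine function of $(s,\theta)$, is $\Lambda$-Lipschitz in $\theta$, and satisfies
\[
F(s,u^0)\leq-a-2\varepsilon,\qquad F(s,u^1)\geq b+2\varepsilon.
\]
\end{assumption}

\begin{theorem}\label{thm: one}
Let Assumption~\ref{assum: chain} hold and let $\delta\in(0,1]$. There are an enclosure of depth $L_0\leq K\delta^{-r}$ and an admissible policy, affine on all of $\mathcal H\times\mathcal P$, to which Theorem~\ref{thm: main}(ii) applies with a braking rate $a'\in[a/2,a]$ and with $\mathcal Z_\delta\subseteq\mathcal C$. The constant $K$ depends only on $r,a,b,\Lambda,\rho$.
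\end{theorem}

\begin{proof}
Use the design \eqref{eq: design}, \eqref{eq: roof} with
\[
M:=R\max\Big\{r,\frac{4\Lambda}a,\frac{4\Lambda t_*^r}{r!\,\delta}\Big\},\qquad a':=a-\frac{2\Lambda R}M\geq\frac a2.
\]
Then $L_0=M\kappa^{1-r}=O(\delta^{-r})$. Let $\mu:=u^\theta$ with $\theta:=(R-\sigma)/(R+M)$, clipped to $[0,1]$. The clipping is inactive on $\mathcal H\times\mathcal P$. So $\mu$ is affine there, and $\varepsilon$ is an approximation measure there.

On $\mathcal B$ we have $\theta\leq2R/M$, so $g\leq-a'-2\varepsilon$. On $\mathcal F$ we have $\theta=1$, so $g\geq b+2\varepsilon$. With the bound on $|c|$ from Lemma~\ref{lemma: design}, this gives \eqref{eq: D}--\eqref{eq: F} for the rate $a'$.

Finally, for $\xi(0)\in\mathcal Z_\delta$ and $t\leq t_*$, the solution of $z^{(r)}=-a'$ satisfies
\[
z(t)\leq-\delta+(a-a')\frac{t_*^r}{r!}\leq-\frac\delta2.
\]
Lemma~\ref{lemma: design} then gives $\xi(0)\in\mathcal C$.
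\end{proof}

\subsection{Optimality}

For the converse results, take $n=r$ and the plants
\begin{equation}\label{eq: family}
y^{(r)}=u+w(\xi),\qquad u\in\mathcal U=[-a-2\varepsilon,\ b+2\varepsilon],
\end{equation}
where $w:\mathbb R^r\to[0,2\varepsilon]$ is Lipschitz. Every right-hand side is within $\varepsilon$ of the affine function $u+\varepsilon$. Suppose that the true plant has $w=0$, and that it is evaluated at a finite set $\mathcal E$ of states, chosen in any way and with any inputs.

\begin{definition}\label{def: confines}
A locally Lipschitz policy $\mu:\mathbb R^r\to\mathcal U$ \emph{provably confines} a set $\mathcal Z$ to a closed set $\mathcal N\subseteq\{y\leq0\}$ if, for every $w$ in \eqref{eq: family} that vanishes on $\mathcal E$, all trajectories from $\mathcal Z$ stay in $\mathcal N$ forever.
\end{definition}

Our certificates are of this kind, with $\mathcal N=\mathcal H$ and $\mathcal E=\mathcal V(\mathcal B)\cup\mathcal V(\mathcal F)$, because Theorem~\ref{thm: main} uses only $\varepsilon$ and the vertex values. In Theorem~\ref{thm: two}, it suffices to apply the smallest input on $\mathcal B$ and the largest on $\mathcal F$. Theorem~\ref{thm: one} applies because the plant $w=0$ satisfies Assumption~\ref{assum: chain}.

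\begin{theorem}\label{thm: lower}
Consider the plants \eqref{eq: family} and any finite set $\mathcal E$.

(i) If $\mathcal Z$ lies in the closure of its interior and some policy provably confines it, then $V_a\leq0$ on $\mathcal Z$.

(ii) Let $\varepsilon>0$. There are $\delta_0,K_0>0$, depending only on $r,a,b,\varepsilon,\rho$, such that the following holds for $0<\delta\leq\delta_0$. If $\mu$ provably confines $\mathcal Z_\delta$ to a compact set $\mathcal N\subseteq\{-L\leq y\leq0\}$ and is affine on $\mathcal N$, then $L\geq K_0\delta^{-r}$.
\end{theorem}

By (i), neither the kernel in Theorem~\ref{thm: two} nor its braking margin $2\varepsilon$ can be improved in general. By (ii), the exponent in Theorem~\ref{thm: one} is exact when $\varepsilon>0$. In that case no single compact affine region can confine the whole set covered by Theorem~\ref{thm: two}.

We first show that the evaluations do not help against any of the perturbations.

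\begin{lemma}\label{lemma: hidden}
Let $\mathcal Z$ lie in the closure of its interior, and let $\mu$ provably confine it to $\mathcal N$. Then trajectories from $\mathcal Z$ stay in $\mathcal N$ for every $w$ in \eqref{eq: family}, whether or not $w$ vanishes on $\mathcal E$.
\end{lemma}

\begin{proof}
Fix $w$. The closed loop is locally Lipschitz and $y^{(r)}$ is bounded, so the flow is continuous and defined for all time. The initial states whose trajectories meet $\mathcal E$ lie on finitely many $C^1$ curves, which have measure zero since $r\geq2$. The other states of $\mathcal Z$ are therefore dense in $\mathcal Z$.

Take such a state and a finite arc of its trajectory. Multiply $w$ by a Lipschitz function with values in $[0,1]$ that equals $1$ on the arc and $0$ on $\mathcal E$. The arc is also a trajectory of the modified plant, so it lies in $\mathcal N$. Continuity of the flow and closedness of $\mathcal N$ extend this to all of $\mathcal Z$.
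\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: lower}]
(i) Apply Lemma~\ref{lemma: hidden} with $w\equiv2\varepsilon$. Every trajectory from $\mathcal Z$ has $y^{(r)}\geq-a$ and $y\leq0$, so $V_a(\xi(0))\leq0$.

(ii) Assume $\delta<\rho/2$. The set $\mathcal Z_\delta$ is convex and has $(-\rho/2,0,\dots,0)$ in its interior, so Lemma~\ref{lemma: hidden} applies. Write $\mu=-a-2\varepsilon+q$ on $\mathcal N$, with $q$ affine. Since $\mu\in\mathcal U$, we have $q\geq0$ on $\mathcal N$. We show that a small depth forces $|\nabla q|$ to be large, while a small clearance forces it to be small.

\emph{Step 1: lower bound on $|\nabla q|$.} For any $w$, trajectories from $\mathcal Z_\delta$ satisfy $|y|\leq L$ and $|y^{(r)}|\leq A:=a+b+4\varepsilon$ on $[0,\infty)$. The forward difference of $y$ at $t$, of order $r-1$ and step $h$, equals $h^{r-1}y^{(r-1)}(t')$ for some $t'\in[t,t+(r-1)h]$. Thus
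\[
|y^{(r-1)}(t)|\leq2^{r-1}Lh^{1-r}+(r-1)hA.
\]
Taking $h=L^{1/r}$ gives the Landau--Kolmogorov type bound
\[
|\xi_r(t)|\leq\gamma:=\big(2^{r-1}+(r-1)A\big)L^{1/r}.
\]
Now choose $w=\varepsilon+\varepsilon\xi_r/\gamma$, clipped to $[0,2\varepsilon]$. The clipping is inactive along trajectories from $\mathcal Z_\delta$. These trajectories therefore follow one affine vector field, whose divergence is the constant $\partial q/\partial\xi_r+\varepsilon/\gamma$. Its flow keeps $\mathcal Z_\delta$, which has positive volume, inside the bounded set $\mathcal N$. By Liouville's formula the divergence is at most $0$. Hence
\begin{equation}\label{eq: gain low}
|\nabla q|\geq\varepsilon/\gamma.
\end{equation}

\emph{Step 2: upper bound on $|\nabla q|$.} Let
\[
z_*(t):=-\frac a{r!}t^{r-2}(t-\eta)^2,\qquad\xi_*:=(z_*,\dots,z_*^{(r-1)}),
\]
where $\eta>0$ is fixed so small that $\xi_*(0)\in[-\rho/2,\rho/2]^r$. Below, $K_1,K_2,K_3$ depend only on $r,a,\eta$.

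We have $z_*^{(r)}=-a$ and $\max_{t\geq0}z_*(t)=z_*(\eta)=0$. So the state $\xi_*(0)-(\delta,0,\dots,0)$ belongs to $\mathcal Z_\delta$. Its trajectory under $w\equiv2\varepsilon$ has $y^{(r)}=-a+q(\xi)$, and Taylor's formula gives
\begin{equation}\label{eq: taylor}
y(t)-z_*(t)=-\delta+\int_0^t\frac{(t-t')^{r-1}}{(r-1)!}\,q(\xi(t'))\,dt'.
\end{equation}
Since $y(\eta)\leq0$ and $q(\xi(t'))\geq0$, we get $\int_0^{\eta/2}q(\xi(t))\,dt\leq K_1\delta$. Equation \eqref{eq: taylor} and its first $r-1$ derivatives then give $|\xi(t)-\xi_*(t)|\leq K_2\delta$ on $[0,\eta/2]$.

The polynomials $1,z_*,\dot z_*,\dots,z_*^{(r-1)}$ have distinct degrees, so they are linearly independent. Therefore $q\mapsto\int_0^{\eta/2}|q(\xi_*(t))|\,dt$ is a norm on the finite-dimensional space of affine functions. Consequently,
\begin{align*}
|\nabla q|&\leq K_3\int_0^{\eta/2}|q(\xi_*(t))|\,dt\\
&\leq K_3\Big(K_1\delta+\frac\eta2K_2\delta\,|\nabla q|\Big).
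\end{align*}
For $\delta\leq1/(\eta K_2K_3)$, this yields $|\nabla q|\leq2K_1K_3\delta$.

Together with \eqref{eq: gain low}, we obtain $\gamma\geq\varepsilon/(2K_1K_3\delta)$. By the definition of $\gamma$, this is $L\geq K_0\delta^{-r}$.
\end{proof}

\section{Numerical Example}\label{sec: example}

The following example can be checked by hand. Consider the jerk-controlled plant
\[
y^{(3)}=u+0.1\sin(y\dot y+u^2),\qquad|u|\leq1.3,
\]
with $n=r=3$. On any polytope where the policy is affine, $\varepsilon=0.1$ is an approximation measure. Take $\lambda_k=0$, $a=1$, $\kappa_1=\kappa_2=0.1$, $R=2.5$, and the enclosure
\[
\psi_0\in[-300,0],\qquad\psi_1\in[-30,2],\qquad\sigma\in[-3,1].
\]
Let $\mu$ be any continuous admissible policy equal to $-1.3$ on $\mathcal B$ and to $1.3$ on $\mathcal F$.

At the eight vertices of $\mathcal B$ we have $g\leq-1.2$, which is \eqref{eq: D}. At the four vertices of $\mathcal F$ we have $g\geq1.2$. By \eqref{eq: c}, $c=0.2\sigma-0.03\psi_1+0.001\psi_0$. Thus $c\leq0.4$ on $\mathcal G$ and $c\geq-0.96$ on $\mathcal F$, and \eqref{eq: G} and \eqref{eq: F} hold.

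Now start from $\xi(0)=(-h,2,0)$, a state that approaches the constraint at constant speed, with $8/3<h\leq30$. Then $z=-h+2t-t^3/6$. On $[0,2]$ we have $z\in[-30,0)$ and
\begin{align*}
\psi_1^z&=2-t^2/2+0.1z<2,\\
\sigma^z&=0.4-t-0.1t^2+0.01z\in[-2.3,\,0.4].
\end{align*}
For $t\geq2$ we have $\psi^z<0$. As in Lemma~\ref{lemma: design}, it follows that $\xi(0)\in\mathcal C$.

Twelve evaluations therefore certify $-300<y(t)<0$ for all $t\geq0$. The threshold $h=8/3$ is exactly the stopping distance at braking rate $1$. No buffer of the form \eqref{eq: old} contains any of these initial states, because it requires $\ddot y\leq-\beta\dot y$.

\section{Conclusion and Future Work}

Testing a gate and a floor in addition to the buffer removes the hypothesis on lower bounds from the guarantee of \cite{source}. The resulting certificate covers the interior of the viability kernel within any box, with a number of vertices linear in the relative degree. On perturbed integrator chains this coverage is optimal. For $\varepsilon>0$, a single confining affine region approaches it at a depth of exact order $\delta^{-r}$.

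Some limitations remain. The bound $\varepsilon$ is assumed, and it must hold on polytopes that can be much larger than the buffer of \cite{source}. We have not optimized how their size depends on $r$. When $n>r$, the coordinates $\zeta$ still need their own argument. It would also be useful to know how many affine regions are needed to reach the viability kernel of several simultaneous constraints.

\appendix[Dynamics with One Unstable Mode]

Theorem~\ref{thm: main} allows negative rates $\lambda_k$. This gives an analogue of Theorem~\ref{thm: two} for dynamics such as the linearized inverted pendulum, where $p(D)=(D+\alpha)(D-\alpha)$.

Let $\lambda_1,\dots,\lambda_{r-1}>0$, $\lambda_r=-\alpha<0$ and $a,b>0$. Call an output $y$ on $[0,\infty)$ \emph{viable} if $\xi$ is bounded and locally absolutely continuous, $y\leq0$, and $-a\leq p(D)y\leq b$ almost everywhere. Let $\mathcal K$ be the set of initial states of viable outputs.

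\begin{proposition}
For every compact subset $\mathcal Z$ of the interior of $\mathcal K$, there are an enclosure with $\kappa_k=\lambda_k$ and a level $R$ such that $\mathcal Z\subseteq\mathcal C$. Moreover, \eqref{eq: D}--\eqref{eq: F} hold whenever $g+d\leq-a-2\varepsilon$ on $\mathcal V(\mathcal B)$ and $g+d\geq b+2\varepsilon$ on $\mathcal V(\mathcal F)$.
\end{proposition}

\begin{proof}
Here $\dot\sigma=p(D)y+\alpha\sigma$, so $c=d+\alpha\sigma$. The last claim therefore holds for any $0<R<L_{r-1}<R_*:=b/\alpha$.

Let $\bar y_*$ be the component $\bar\psi_0$ of the envelope computed with level $R_*$. Along a viable output, boundedness forces $-R_*\leq\sigma\leq a/\alpha$, and \eqref{eq: gronwall} gives $\sigma\geq\sigma^z$. So $\sigma\geq\max\{\sigma^z,-R_*\}$, and hence $\bar y_*\leq y\leq0$ for all initial states in $\mathcal K$.

By compactness there is $\eta>0$ such that changing one coordinate $\psi_k$ of a point of $\mathcal Z$ by at most $\eta$ keeps it in $\mathcal K$. Raising $\psi_0$ by $\eta$ adds $\eta e^{-\lambda_1t}$ to $\bar y_*$. On $\mathcal Z$ we thus have
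\[
\bar y_*(t)\leq-\eta e^{-\lambda_1t},\qquad-R_*+\eta\leq\sigma(0)\leq a/\alpha-\eta.
\]
It follows that $\sigma^z(t)=a/\alpha-(a/\alpha-\sigma(0))e^{\alpha t}$ decreases, and reaches $-R_*$ within a time that is bounded on $\mathcal Z$. With $\Pi:=\lambda_1\cdots\lambda_{r-1}$, we get $\bar y_*(t)\to-R_*/\Pi$ uniformly on $\mathcal Z$. So there is $\eta'>0$ such that $\bar y_*\leq-\eta'$ on $\mathcal Z$ for all $t\geq0$.

Since $\sigma^z$ decreases, $\bar\sigma=\max\{\sigma^z,-R\}$ for any level $R$. For $R<R_*$, \eqref{eq: envelope} then gives $\bar\psi_0\leq\bar y_*+(R_*-R)/\Pi$. Choose $R\in(0,R_*)$ with $R_*-R<\min\{\eta,\Pi\eta'\}$. On $\mathcal Z$ we then have $\bar\psi_0<0$ and $\sigma(0)>-R$.

The envelopes are uniformly bounded on $\mathcal Z$. For large $H$, they therefore lie strictly under the roof $\psi_0\leq0$, $\sum_{k=1}^{r-2}\psi_k\leq H$, $\sigma\leq H$. Finally, pick $L_{r-1}\in(R,R_*)$. Then pick $L_{r-2},\dots,L_0$ in turn, so large that $L_k\leq\kappa_kL_{k-1}$ and $\psi_{k-1}>-L_{k-1}$ on $\mathcal Z$. This gives \eqref{eq: C}.
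\end{proof}

\end{document}
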